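# A Short Proof of Hager's Convergence Theorem for Stabilized SQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager proved that Wright's stabilized sequential quadratic programming method converges locally when the problem functions have Lipschitz continuous second derivatives and a strong second-order condition holds at one multiplier. No constraint qualification or strict complementarity is needed, and the stabilization parameter may be any positive number between a large multiple of the primal error and a small constant. We give a short proof, in which one inequality is evaluated at two multipliers and combined with Hoffman's error bound. The proof allows any positive multiple of the primal error, and it removes one term from Hager's estimate. As in Hager's proof, the set of starting points is smaller than the ball containing the iterates. His printed statement uses a single ball, and we show by example that this cannot be achieved. Under the usual second-order condition, the same argument gives all the conclusions except strictness and uniqueness of the subproblem minimizers.

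**Keywords:** stabilized SQP, degenerate optimization, nonunique multipliers, quadratic convergence, Hoffman's error bound

## 1. Introduction

The subject of this paper is the nonlinear program

$$\text{minimize } f(z)\quad\text{subject to } c(z)\le 0,\quad z\in\mathbf R^n, \tag{1}$$

with $c:\mathbf R^n\to\mathbf R^m$ and Lagrangian $\mathcal L(z,\lambda)=f(z)+\lambda^Tc(z)$. From a pair $(z_k,\lambda_k)$ and a parameter $\rho_k>0$, Wright's stabilized sequential quadratic programming (SQP) method [11] obtains the next pair as a local solution of

$$\begin{aligned}\min_z\max_{\lambda\ge0}\ \ &\nabla f(z_k)^T(z-z_k)+\tfrac12(z-z_k)^T\nabla_z^2\mathcal L(z_k,\lambda_k)(z-z_k)\\&+\lambda^T\big(c(z_k)+\nabla c(z_k)(z-z_k)\big)-\tfrac12\rho_k\|\lambda-\lambda_k\|^2.\end{aligned}\tag{2}$$

Wright obtained local quadratic convergence to a minimizer $z_*$ under hypotheses that include the Mangasarian–Fromovitz constraint qualification and the existence of a strictly complementary multiplier. Hager [4, Theorem 1] dispensed with both, assuming a strong second-order condition at a single multiplier $\lambda_*$. His error estimate holds throughout the range

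$$\sigma_0\|z_k-z_*\|\le\rho_k\le\sigma_1, \tag{3}$$

where $\sigma_0$ is large and $\sigma_1$ is small. It therefore covers a fixed parameter as well as one proportional to the error. His proof has three main ingredients:

- (H1) A contraction mapping theorem for inclusions that depend on parameters.
- (H2) A Lipschitz estimate for the linearized inclusion, uniform in $\rho_k$. This is derived for each active set by an orthogonal factorization, and a separate theorem then joins the pieces.
- (H3) A componentwise estimate of the multiplier step, followed by Hoffman's error bound [7].

Uihlein and Wollner [10] follow this route in Hilbert space.

A second route goes through Fischer's convergence theorem for generalized equations with nonisolated solutions [3]. Fernández and Solodov [2] used it to weaken Hager's hypothesis to the usual second-order condition. Izmailov and Solodov [8] weakened the hypothesis further for equality constraints, and Hang and Sarabi [6] recently treated composite problems. Besides Fischer's theorem, this route requires an error bound for the nonlinear optimality system, a solvability theorem for the subproblem, and a bound on the step. In [2] and [6] the parameter is comparable to the total error, so these results do not cover the range (3).

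Our proof uses no fixed point theorem, active set decomposition, or error bound for a nonlinear system. We define the new iterate by minimizing a strongly convex function, and we derive one inequality, (15) below, that holds for every multiplier of (1). At the multiplier closest to $\lambda_k$, this inequality bounds the dual step. At the multiplier closest to $\lambda_{k+1}$, it bounds the new error. Hoffman's bound for linear systems is the only result that we quote without proof.

Several of the ideas are borrowed. Dropping the sign constraint on the positive multipliers is a device from [11], [4], and [2]. The applications of Hoffman's bound and of a geometric decrease to confine the iterates come from [4]. The coercivity bound in the Appendix is classical [1], and versions of it appear in [4] and [2]. Testing optimality conditions against a solution is the monotonicity argument familiar from the method of multipliers [9]. Our contribution is the twofold use of (15), which gives estimates uniform in $\rho_k$ directly.

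One point in the statement of Hager's theorem needs correction. Let $\mathcal B_\delta$ be the closed Euclidean ball of radius $\delta$ about $(z_*,\lambda_*)$. The printed statement says that iterates starting in $\mathcal B_\delta$ remain in $\mathcal B_\delta$, for some $\delta$ with $\sigma_0\delta\le\sigma_1$. The proof in [4] starts them in a smaller ball, as does the statement in [10]. To see that the distinction is necessary, take

$$\text{minimize } z^2\quad\text{subject to } -z^2\le0, \tag{4}$$

with $(z_*,\lambda_*)=(0,0)$, where all the hypotheses hold.

If $\delta\ge1$, start from $(0,1)$. The function in (2) is then independent of $z$, so there is no strict local minimizer. If $\delta<1$, start from $z_0=t$ and $\lambda_0=\sqrt{\delta^2-t^2}$, with $t>0$ small and $\rho_0=\sigma_0t$. Any local solution of (2) satisfies

$$(1-\lambda_0)z_1=t(\lambda_1-\lambda_0),\qquad \lambda_1=\max\{0,\ \lambda_0+(t-2z_1)/\sigma_0\}.$$

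If $\lambda_1\le\lambda_0$, the first equation gives $z_1\le0$, and the second then gives $\lambda_1>\lambda_0$, a contradiction. Hence $\lambda_1>\lambda_0$, and solving the equations yields

$$\lambda_1=\lambda_0+\frac{t}{\sigma_0+2t/(1-\lambda_0)}=\delta+\frac t{\sigma_0}+O(t^2)>\delta .$$

Thus no $\delta$ works, whatever the value of $\sigma_0$. We prove instead that some neighborhood inside $\mathcal B_\delta$ is invariant, which implies the version with two balls.

## 2. Convergence theory

The multipliers associated with a local minimizer $z_*$ of (1) form the polyhedron

$$\mathcal M=\{\nu\in\mathbf R^m:\ \nabla_z\mathcal L(z_*,\nu)=0,\ \ c(z_*)^T\nu=0,\ \ \nu\ge0\}.$$

Fix $\lambda_*\in\mathcal M$, and split $c=(g,h)$ and $\lambda=(\mu,\pi)$ in such a way that $\pi_*>0$. Either block may be empty. Note that $g(z_*)\le0$ and $h(z_*)=0$. We write $\hat\lambda$ for the point of $\mathcal M$ closest to $\lambda$, and we measure the error by

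$$e(z,\lambda)=\|z-z_*\|+\|\lambda-\hat\lambda\|.$$

All norms are Euclidean, gradients of scalar functions are columns, $\nabla c$ is the $m\times n$ Jacobian, and $[\,\cdot\,]_+$ is the componentwise positive part.

**Theorem 1.** *Let $f$ and $c$ have Lipschitz continuous second derivatives near a local minimizer $z_*$ of (1), and let $\lambda_*=(\mu_*,\pi_*)\in\mathcal M$ with $\pi_*>0$. Assume that for some $\alpha>0$,*

$$w^T\nabla_z^2\mathcal L(z_*,\lambda_*)w\ge\alpha\|w\|^2 \tag{5}$$

*whenever $\nabla h(z_*)w=0$. Given any $\sigma_0>0$, there are positive constants $\sigma_1$, $\delta$, $\bar\beta$ with $\sigma_0\delta\le\sigma_1$, and a neighborhood $\mathcal N\subset\mathcal B_\delta$ of $(z_*,\lambda_*)$, with the following property. If $(z_k,\lambda_k)\in\mathcal N$ and $\rho_k>0$ satisfies (3), then there is a pair $(z_{k+1},\lambda_{k+1})\in\mathcal N$ such that:*

*(a) $z_{k+1}$ is a local minimizer in (2), and $\lambda_{k+1}$ is the unique maximizer for $z=z_{k+1}$.*

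*(b) The minimizer is strict, and no other pair in $\mathcal B_\delta$ satisfies (a).*

*(c) The error satisfies*

$$\|z_{k+1}-z_*\|+\|\lambda_{k+1}-\hat\lambda_{k+1}\|\le\bar\beta\big(\|z_k-z_*\|^2+\rho_k\|\lambda_k-\hat\lambda_k\|\big). \tag{6}$$

*For every starting point in $\mathcal N$ and every such choice of the $\rho_k$, the iterates remain in $\mathcal N$, the error is at least halved at each step, and $(z_k,\lambda_k)$ converges to a point of $\{z_*\}\times\mathcal M$.*

The estimate in [4] has the additional term $\|\lambda_k-\hat\lambda_k\|^2$ on the right, so it follows from (6). The error tends to zero quadratically when $\rho_k=O(e(z_k,\lambda_k))$, as happens for the computable choices based on the error estimates of [5]. We do not assume that $\lambda_0\ge0$ or that all the constraints are active.

Hoffman's theorem [7] says that the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system at that point. For $\mathcal M$, it gives a constant $\tau$ such that

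$$\|\nu-\hat\nu\|\le\tau\big(\|\nabla_z\mathcal L(z_*,\nu)\|+|c(z_*)^T\nu|\big)\quad\text{for all }\nu\ge0. \tag{7}$$

To study one step, we translate so that $z_*=0$, write $(z,\lambda,\rho)$ for $(z_k,\lambda_k,\rho_k)$, and put

$$H=\nabla_z^2\mathcal L(z,\lambda),\qquad J=\nabla c(z),\qquad B=\nabla h(z).$$

By Lemma 2 in the Appendix, there are $\kappa>0$ and $\delta_0>0$ such that

$$w^THw+\kappa\|Bw\|^2\ge\tfrac\alpha2\|w\|^2\quad\text{for all }w\in\mathbf R^n \tag{8}$$

when $(z,\lambda)\in\mathcal B_{\delta_0}$. We take $\delta_0$ small enough that the smoothness hypothesis holds on this ball, and we assume from now on that

$$(z,\lambda)\in\mathcal B_{\delta_0},\qquad \rho>0,\qquad \sigma_0\|z\|\le\rho\le1/(2\kappa). \tag{9}$$

The letter $\beta$ stands for positive constants that may change from one occurrence to the next. They may depend on $\sigma_0$, but they are uniform over all $(z,\lambda,\rho)$ satisfying (9).

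Define

$$q(x)=\nabla f(z)^T(x-z)+\tfrac12(x-z)^TH(x-z),\qquad v(x)=\lambda+\big(c(z)+J(x-z)\big)/\rho,$$

and split $v=(v_g,v_h)$ in the same way as $c$. On completing the square, the function in (2), evaluated at $(x,\nu)$, becomes

$$q(x)+\tfrac\rho2\big(\|v(x)\|^2-\|\nu-v(x)\|^2-\|\lambda\|^2\big).$$

Its unique maximizer over $\nu\ge0$ is $[v(x)]_+$. Up to an additive constant, the function minimized in (2) is therefore

$$\Psi(x)=q(x)+\tfrac\rho2\|[v_h(x)]_+\|^2+\tfrac\rho2\|[v_g(x)]_+\|^2. \tag{10}$$

We minimize instead

$$\Phi(x)=q(x)+\tfrac\rho2\|v_h(x)\|^2+\tfrac\rho2\|[v_g(x)]_+\|^2. \tag{11}$$

The first two terms form a quadratic whose Hessian $H+B^TB/\rho$ is positive definite by (8) and (9). The last term is convex and continuously differentiable. Hence $\Phi$ has a unique minimizer $z'$. Our candidate for the next iterate is $(z',\lambda')$, where

$$\lambda'=(\mu',\pi')=\big([v_g(z')]_+,\ v_h(z')\big).$$

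The estimates involve two Taylor remainders and the perturbation $b$ of the linearized constraints:

$$\begin{gathered}s=c(z)-c(0)-Jz,\qquad r(\nu)=\nabla_z\mathcal L(z,\nu)-\nabla_z\mathcal L(0,\nu)-Hz,\\ b=s-\rho(\lambda'-\lambda).\end{gathered} \tag{12}$$

Since $r(\nu)=r(\lambda)+(J-\nabla c(0))^T(\nu-\lambda)$ and $\|z\|\le\rho/\sigma_0$, Taylor's theorem gives

$$\|s\|\le\beta\|z\|^2,\qquad \|r(\nu)\|\le\beta\big(\|z\|^2+\rho\|\nu-\lambda\|\big)\quad\text{for all }\nu\in\mathbf R^m. \tag{13}$$

The following lemma, proved in Section 3, expresses the optimality of $z'$.

**Lemma 1.** *If (8) and (9) hold, then*

$$\nabla_z\mathcal L(0,\lambda')=-Hz'-r(\lambda'), \tag{14}$$

*and for every $\nu\in\mathcal M$,*

$$\tfrac\alpha4\|z'\|^2+|c(0)^T\lambda'|\le b^T(\lambda'-\nu)+\kappa\|b\|^2+\tfrac1\alpha\|r(\nu)\|^2. \tag{15}$$

**Proof of Theorem 1.** We estimate the error in $(z',\lambda')$, construct $\mathcal N$, and then check that $(z',\lambda')$ solves (2).

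*Part 1 (Error estimate).* Put $e=e(z,\lambda)$, $e'=e(z',\lambda')$, and

$$E=\|z\|^2+\rho\|\lambda-\hat\lambda\|.$$

By (9),

$$E/\rho\le\beta e\le\beta. \tag{16}$$

First take $\nu=\hat\lambda$ in (15). By (13), $\|r(\hat\lambda)\|\le\beta E$. The definition of $b$ gives $\rho(\lambda'-\hat\lambda)=s+\rho(\lambda-\hat\lambda)-b$, and so

$$\rho\,b^T(\lambda'-\hat\lambda)\le\beta E\|b\|-\|b\|^2.$$

Multiplying (15) by $\rho$ and using $\kappa\rho\le\frac12$, we obtain

$$\tfrac12\|b\|^2+\rho\,|c(0)^T\lambda'|\le\beta E\|b\|+\beta E^2.$$

It follows that $\|b\|\le\beta E$, and then that $|c(0)^T\lambda'|\le\beta E^2/\rho\le\beta E$ by (16). Since $\rho(\lambda'-\lambda)=s-b$, we have

$$\|b\|+\rho\|\lambda'-\lambda\|+|c(0)^T\lambda'|\le\beta E. \tag{17}$$

In particular, by (16),

$$\|\lambda'-\lambda\|\le\beta e. \tag{18}$$

Now $e\le\|z\|+\|\lambda-\lambda_*\|$ and $\pi_*>0$. Hence there is $\delta_1\in(0,\delta_0]$ such that $\pi>0$ and $\pi'>0$ whenever $(z,\lambda)\in\mathcal B_{\delta_1}$. We restrict attention to this ball. Then $\lambda'\ge0$, so (7) applies to $\lambda'$. By (13) and (17), $\|r(\lambda')\|\le\beta E$, and (7), (14), and (17) give

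$$\|\lambda'-\hat\lambda'\|\le\beta(\|z'\|+E). \tag{19}$$

Next take $\nu=\hat\lambda'$ in (15). Projection onto $\mathcal M$ is nonexpansive, so

$$\rho\|\hat\lambda'-\lambda\|\le\rho\|\lambda'-\lambda\|+\rho\|\hat\lambda-\lambda\|\le\beta E,$$

and $\|r(\hat\lambda')\|\le\beta E$ by (13). Inserting this bound, (17), and (19) in (15) yields

$$\tfrac\alpha4\|z'\|^2\le\beta E(\|z'\|+E).$$

Therefore $\|z'\|\le\beta E$, and (19) gives $e'\le\beta E$. This is (6).

*Part 2 (Containment).* By Part 1, we can fix $\bar\beta\ge1$ so that

$$e'\le\bar\beta E,\qquad E\le\bar\beta\rho e,\qquad\|\lambda'-\lambda\|\le\bar\beta e.$$

Let $\sigma_1=\min\{1/(2\kappa),\,1/(2\bar\beta^2)\}$, choose any positive $\delta\le\min\{\delta_1,\sigma_1/\sigma_0\}$, and define

$$\mathcal N=\{(z,\lambda):\ \|\lambda-\lambda_*\|+2\bar\beta\,e(z,\lambda)\le\delta\}.$$

This is a neighborhood of $(0,\lambda_*)$, and it lies in $\mathcal B_\delta$ because $e(z,\lambda)\ge\|z\|$. If $(z,\lambda)\in\mathcal N$ and $\rho>0$ satisfies (3), then Part 1 applies and $e'\le\bar\beta^2\rho e\le e/2$. Consequently,

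$$\|\lambda'-\lambda_*\|+2\bar\beta e'\le\|\lambda-\lambda_*\|+\bar\beta e+\bar\beta e\le\delta,$$

so $(z',\lambda')\in\mathcal N$. Along the iteration, the error is at least halved at each step. By (18) the multiplier steps are summable, and thus $(z_k,\lambda_k)$ converges to a point of $\{0\}\times\mathcal M$.

*Part 3 (Local minimizer).* By (10) and (11), $\Psi=\Phi$ on the open set where $v_h>0$. This set contains $z'$, since $v_h(z')=\pi'>0$. Hence $z'$ is a local minimizer of $\Psi$, with unique maximizer $[v(z')]_+=\lambda'$. This proves (a).

The minimizer is strict because $\Phi$ is strongly convex. If a pair $(x,\nu)\in\mathcal B_\delta$ satisfies (a), then the $\pi$-block of $\nu=[v(x)]_+$ is positive, so $v_h(x)>0$. Thus $x$ is a local minimizer of $\Phi$, and $(x,\nu)=(z',\lambda')$. This proves (b). $\square$

## 3. An inequality for the linearized system

**Proof of Lemma 1.** The equation $\nabla\Phi(z')=0$ reads

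$$\nabla f(z)+H(z'-z)+J^T\lambda'=0.$$

By the definition of $r$, it can be written, for any $\nu\in\mathbf R^m$, as

$$Hz'+J^T(\lambda'-\nu)+\nabla_z\mathcal L(0,\nu)+r(\nu)=0. \tag{20}$$

The choice $\nu=\lambda'$ gives (14).

Let $y=\rho(v(z')-\lambda')$. The definitions of $v$, $b$, and $\lambda'$ show that

$$y=c(0)+Jz'+b,\qquad y_g\le0,\qquad y_h=0,\qquad y^T\lambda'=0. \tag{21}$$

If $\nu\in\mathcal M$, then $y^T\nu\le0$, $c(0)^T\nu=0$, and $\nabla_z\mathcal L(0,\nu)=0$. Using (21) and then (20), we find

$$0\le y^T(\lambda'-\nu)=c(0)^T\lambda'-z'^THz'-z'^Tr(\nu)+b^T(\lambda'-\nu).$$

Here $c(0)^T\lambda'=g(0)^T\mu'\le0$. Moreover, $y_h=0$ and $h(0)=0$ imply $Bz'=-b_h$, so $\|Bz'\|\le\|b\|$. By (8),

$$\begin{aligned}\tfrac\alpha2\|z'\|^2+|c(0)^T\lambda'|&\le z'^THz'+\kappa\|b\|^2-c(0)^T\lambda'\\&\le b^T(\lambda'-\nu)+\kappa\|b\|^2+\|z'\|\,\|r(\nu)\|.\end{aligned}$$

Since $\|z'\|\,\|r(\nu)\|\le\frac\alpha4\|z'\|^2+\frac1\alpha\|r(\nu)\|^2$, we obtain (15). $\square$

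## 4. The usual second-order condition

This section is not needed for Theorem 1. It shows that the same argument works under the second-order hypothesis of Fernández and Solodov [2], for the whole range (3). Their theorem also covers variational problems and less smooth data, which we do not consider.

Let $\mathcal A=\{i:g_i(z_*)=0\}$. When $h$ contains all the constraints with positive multipliers, the hypothesis below is the usual second-order sufficient condition.

**Theorem 2.** *In the hypotheses of Theorem 1, require (5) only for those $w$ that satisfy $\nabla h(z_*)w=0$ and $\nabla g_i(z_*)^Tw\le0$ for all $i\in\mathcal A$. Then all the conclusions other than (b) remain valid.*

**Proof.** Apply Lemma 2 with

$$\theta(z,w)=\|\nabla h(z)w\|^2+\sum_{i\in\mathcal A}[\nabla g_i(z)^Tw]_+^2.$$

This gives (8) with $\theta(z,w)$ in place of $\|Bw\|^2$. Apart from the proof of (b), inequality (8) was used in two places.

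The first was the existence of $z'$. The vector $\rho v(x)-Jx$ is independent of $x$, and $[t+a]_+^2\ge[t]_+^2-2|a||t|$ for all real $t$ and $a$. Hence, for some $C$ independent of $x$,

$$\Phi(x)\ge\tfrac12\big(x^THx+\theta(z,x)/\rho\big)-C(1+\|x\|)\ge\tfrac\alpha4\|x\|^2-C(1+\|x\|).$$

So $\Phi$ attains its minimum, and we let $z'$ be any minimizer.

The second was the proof of (15), where we now need $\theta(z,z')\le\|b\|^2$. This follows from (21), which gives $Bz'=-b_h$ and $\nabla g_i(z)^Tz'\le-(b_g)_i$ for $i\in\mathcal A$. The rest of the proof is unchanged. $\square$

## Appendix: A coercivity bound

The next lemma is used in Section 2 with $\theta(z,w)=\|\nabla h(z)w\|^2$.

**Lemma 2.** *Let $f$ and $c$ be twice continuously differentiable near $z_*$. Let $\theta(z,w)\ge0$ be continuous for $z$ near $z_*$ and $w\in\mathbf R^n$, and positively homogeneous of degree two in $w$. If (5) holds with $\alpha>0$ whenever $\theta(z_*,w)=0$, then there are $\kappa>0$ and $\delta_0>0$ such that*

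$$w^T\nabla_z^2\mathcal L(z,\lambda)w+\kappa\,\theta(z,w)\ge\tfrac\alpha2\|w\|^2$$

*for all $(z,\lambda)\in\mathcal B_{\delta_0}$ and $w\in\mathbf R^n$.*

**Proof.** Otherwise there are points $(x_j,\nu_j)\to(z_*,\lambda_*)$ and unit vectors $w_j$ with

$$w_j^T\nabla_z^2\mathcal L(x_j,\nu_j)w_j+j\,\theta(x_j,w_j)<\alpha/2.$$

The first term is bounded, so $\theta(x_j,w_j)\to0$. A cluster point $w$ of the $w_j$ is then a unit vector with $\theta(z_*,w)=0$ and $w^T\nabla_z^2\mathcal L(z_*,\lambda_*)w\le\alpha/2$, contrary to (5). $\square$

## References

1. G. Debreu, "Definite and semidefinite quadratic forms," Econometrica, vol. 20, pp. 295–300, 1952.
2. D. Fernández and M. Solodov, "Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems," Math. Programming, vol. 125, pp. 47–73, 2010.
3. A. Fischer, "Local behavior of an iterative framework for generalized equations with nonisolated solutions," Math. Programming, vol. 94, pp. 91–124, 2002.
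4. W.W. Hager, "Stabilized sequential quadratic programming," Comput. Optim. Appl., vol. 12, pp. 253–273, 1999.
5. W.W. Hager and M.S. Gowda, "Stability in the presence of degeneracy and error estimation," Math. Programming, vol. 85, pp. 181–192, 1999.
6. N.T.V. Hang and E. Sarabi, "Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems," arXiv:2610.13741, 2026.
7. A.J. Hoffman, "On approximate solutions of systems of linear inequalities," J. Res. Nat. Bur. Standards, vol. 49, pp. 263–265, 1952.
8. A.F. Izmailov and M.V. Solodov, "Stabilized SQP revisited," Math. Programming, vol. 133, pp. 93–120, 2012.
9. R.T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," Math. Oper. Res., vol. 1, pp. 97–116, 1976.
10. A. Uihlein and W. Wollner, "Stabilized SQP methods in Hilbert spaces," arXiv:2312.14801.
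11. S.J. Wright, "Superlinear convergence of a stabilized SQP method to a degenerate solution," Comput. Optim. Appl., vol. 11, pp. 253–275, 1998.
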